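# Federated Trajectory Matching with an Optimal Number of Synthetic Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Several federated learning methods fit a small synthetic dataset to the sequence of global models and use it to guide local training. They rely on the premise that one training trajectory is much cheaper to reproduce than the data behind it. We prove this premise for convex learning and determine the cost. Consider $T$ rounds of FedAvg with $K$ local steps on arbitrarily heterogeneous smooth convex clients. For small $\varepsilon$ and large $T$, reproducing every global model to relative error $\varepsilon$ by gradient descent on a logistic loss takes
$$\Theta\big(K\,(\log T/\varepsilon)^{2/3}\big)$$
synthetic examples in the worst case. This number does not grow with the dimension, the number of clients or the amount of real data. By contrast, the size of a subset of the real data, or of a synthetic dataset that serves all initializations, may have to be linear in the dimension. The upper bound rests on a regularity theory for the nonlinear FedAvg map. The lower bound shows that two clients can drive the global model through as many directions as this theory permits.

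## 1 Introduction

In federated learning, clients train on their own data and a server averages their models (McMahan et al., 2017). When the data are heterogeneous, each client's loss is a poor guide to the global objective. The sequence of global models is then the only view that a client has of the other clients' data.

Chen et al. (2023) exploit this view in FedPTR. They use Matching Training Trajectories (MTT; Cazenavette et al., 2022) to fit an auxiliary dataset to recent global models, and regularize local training towards the model obtained by training on it. They argue that imitating one trajectory is far easier than distilling a dataset. Their analysis assumes that a good auxiliary dataset is available, and their experiments choose its size by trial. This leaves open whether a small dataset that reproduces a federated trajectory exists, and how small it can be.

A FedAvg round is in general not a gradient step on any function (Charles and Rush, 2022), so even existence is unclear. Moreover, $T$ global models can span $T$ dimensions, whereas a linear model trained on $m$ examples moves in only $m$.

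Our contributions are the following.

- We prove that the minimax matching error with $m$ examples is $\Theta\big((K/m)^{3/2}\log(T/m)\big)$ whenever $K\log(T/m)\lesssim m\lesssim T$. The bounds agree up to absolute constants and need no assumption on heterogeneity.
- We prove that FedAvg updates decay at the rate $O(K/t)$, and we bound the error of projecting the trajectory forward.
- We show that auxiliary training with a small learning rate cannot match FedAvg in general, whatever the size of the dataset. For $K=1$ and linear models it can, using $O(\varepsilon^{-2}\log^2T)$ examples whose norms are no larger than those of the real ones.

## 2 Related Work

**Federated Learning with Trajectory Matching.** DynaFed (Pi et al., 2023), FedPTR (Chen et al., 2023) and FedSynSAM (Gu et al., 2026) all synthesize data from global models. Azam et al. (2022) observed empirically that training updates lie near a low-dimensional subspace. Our theorem gives the worst-case dimension of a subspace that approximates a convex federated trajectory.

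**Theory of Dataset Distillation.** Dataset distillation was introduced by Wang et al. (2018). Izzo and Zou (2023) study how many examples recover the final linear model, and Kinoshita et al. (2026) analyze distillation for nonlinear tasks with low-dimensional structure. Li et al. (2026) reproduce quadratic training dynamics with as many examples as the rank of the Hessian. The closest work is that of Nganjimi et al. (2026), who bound the matching loss from below by the part of the target displacement that lies outside the span of the synthetic gradients. Our lower bound uses this obstruction. We determine how large it can be and show that it is attained up to constants.

**Dynamics of Local Training.** For quadratic clients, FedAvg minimizes a surrogate loss (Charles and Konečný, 2021). For convex clients it is an averaged fixed-point iteration (Malinovsky et al., 2020), and the general theory of such iterations gives updates of size $O(t^{-1/2})$. Products of *linear* projections satisfy a sector condition that improves this to $O(1/t)$ (Delyon and Delyon, 1999; Badea and Seifert, 2016). Our Lemma A.1 is a nonlinear counterpart, in the spirit of angle-bounded operators (Baillon and Haddad, 1977).

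**Borrowed Techniques.** Thresholding a multiscale expansion is standard in nonlinear approximation (DeVore, 1998). Our timer recalls the simulation of computation by Hopfield networks (Orponen, 1996). Rotating a vector by a closed loop of projections goes back to Pancharatnam (1956). Theorem 5.2 combines Carathéodory reduction (see Maalouf et al., 2019) with an error estimate of the kind developed by Nochetto et al. (2000).

## 3 Proposed Method

**Preliminaries on Federated Learning.** Client $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and a weight $p_i>0$, with $\sum_ip_i=1$. FedAvg with $K$ local steps and learning rate $\eta$ generates
$$w_{t+1}=\Phi(w_t),\qquad \Phi=\sum_i p_i\,(I-\eta\nabla f_i)^K,$$
where the power denotes composition. Let $D=\max_{t\le T}\|w_t-w_0\|$, and assume $D>0$. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

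**Preliminaries on Trajectory Matching.** An auxiliary dataset is a list $S$ of vectors in $\mathbb R^d$, with binary labels absorbed into the signs. Training on it means
$$y_0=w_0,\qquad y_{n+1}=y_n-\beta\nabla\mathcal L(y_n;S),\qquad \mathcal L(y;S)=\frac1{|S|}\sum_{x\in S}\log\big(1+e^{-\langle x,y\rangle}\big).$$
As in MTT, the examples are unconstrained. The learning rate $\beta$ and the number $R$ of inner steps per checkpoint are chosen along with them.

**Definition 3.1 (Matching error).** The matching error of $(S,\beta,R)$ is $\max_{t\le T}\|y_{Rt}-w_t\|/D$.

A single run must therefore pass near every checkpoint at the right time. It is never reset to the true trajectory.

### 3.1 Constructing the Auxiliary Dataset

**Simplify the Trajectory.** A *polygon* is a continuous piecewise linear function of time with integer breakpoints. We first approximate the trajectory by a polygon with few pieces, working separately on each dyadic range of rounds.

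> **Algorithm 1: Simplification on $[2\tau,4\tau]$.**
> Input: powers of two $n_0\le\tau$ and a tolerance $\theta$.
> 1. Draw an integer $o$ uniformly from $[\tau,2\tau)$.
> 2. For $n=1,2,4,\dots,n_0$, let $P_n$ interpolate $(w_t)$ linearly on the grid $(o+n\mathbb Z)\cap[o,o+3\tau]$.
> 3. For $n<n_0$, write $P_n-P_{2n}$ as a sum of vector-valued hat functions of width $2n$.
> 4. Return $P_{n_0}$ plus the hats whose peak norm exceeds $\theta\sqrt{n/n_0}$.

**Turn the Polygon into Data.** Each piece is traced by two examples that are misclassified in alternation. Both push the model along the piece. They also push it back and forth in a spare direction, and a slight imbalance between these pushes counts the steps. When the count is complete, a third example starts the next piece.

> **Algorithm 2: Synthesis.**
> Input: a polygon $p$ with $p(0)=w_0$ and breakpoints $0=t_0<\dots<t_k=T$, a tolerance $\theta$, an even integer $R$, and $\beta>0$.
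> 1. Choose orthonormal $e_0,\dots,e_k$ orthogonal to all $p(t_i)$. Set $Z=\theta/4$, $\alpha=Z/(100k)$ and $\rho=\alpha^2/Z^2$.
> 2. Set $\gamma_i=1/(R(t_i-t_{i-1}))$ and $v_i=\gamma_i(p(t_i)-p(t_{i-1}))$.
> 3. Set $\zeta_1=1$, $b_i=(9/4-\gamma_i)/\zeta_i$ and $\zeta_{i+1}=\zeta_i+\rho(b_i+1/2)$.
> 4. Form the vectors $x=v+\alpha a+(\alpha^2/Z)\,b\,e_0$ listed in the table below.
> 5. Add $\mathsf I=2(\alpha e_1+Ze_0)-2\sum_x\chi(\langle x,w_0\rangle)(x-v)$, where the sum is over the table. Here $\chi$ equals $1,\frac12,0$ on negative, zero and positive numbers.
> 6. Return these $3k+1$ vectors, each multiplied by $(3k+1)/\beta$.

| Example | $v$ | $a$ | $b$ |
|---|---|---|---|
| $\mathsf A_i$, $1\le i\le k$ | $v_i$ | $-2e_i$ | $1/2$ |
| $\mathsf B_i$, $1\le i\le k$ | $v_i$ | $(2+\gamma_i)e_i$ | $1/2$ |
| $\mathsf C_i$, $1\le i<k$ | $0$ | $-\frac32e_i+e_{i+1}$ | $b_i$ |
| $\mathsf H$ | $0$ | $0$ | $-1/2$ |

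## 4 Theoretical Analysis

The analysis needs one assumption.

**Assumption 4.1.** Each $f_i$ is convex and $L$-smooth, and $0<\eta\le1/L$.

The client losses need not be related in any way, and need not have minimizers. For each instance, take the infimum of the matching error over all $(S,\beta,R)$ with $|S|\le m$. Let $\mathcal E(m,K,T)$ be the supremum of this value over all instances satisfying Assumption 4.1, in all dimensions $d\ge m$.

**Theorem 4.2 (Minimax error of trajectory matching).** There are absolute constants $c,C,C_0>0$ such that, for all $K\ge1$ and $C_0K\log(T/m)\le m\le T/C_0$,
$$c\Big(\frac Km\Big)^{3/2}\log\frac Tm\;\le\;\mathcal E(m,K,T)\;\le\;C\Big(\frac Km\Big)^{3/2}\log\frac Tm .$$
The upper bound is attained with $R\le \mathrm{poly}(m)(1+\|w_0\|/D)$. The lower bound holds with two clients in dimension $O(m)$, against every sequence of models that lies in an $m$-dimensional affine subspace.

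Appendix A proves the upper bound and Appendix B the lower bound. The lower bound applies to any scalar-output linear model trained on $m$ examples. Changing the loss, or adding soft labels, weights, minibatches or momentum, cannot avoid it.

**Remark 4.3.** An exact proximal step is a unit gradient step on a convex $1$-smooth Moreau envelope. The upper bound with $K=1$ therefore covers FedProx (Li et al., 2020) with exact local solves, however much computation those take. Also, the lower bound without the factor $K^{3/2}$ holds for clients with weighted logistic losses. For $K=1$, the theorem is thus sharp within logistic regression.

**Corollary 4.4.** Let $T\ge3$, $\varepsilon\le c/\sqrt{\log T}$ and $T\ge(K/\varepsilon)^4$. In the worst case, matching error $\varepsilon$ takes $\Theta(K(\log T/\varepsilon)^{2/3})$ examples. This holds in every dimension that is at least a sufficiently large constant times that number.

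Indeed, these conditions give $\log(T/m)=\Theta(\log T)$ and place $m$ in the range of Theorem 4.2. The proof of the theorem also shows how predictable FedAvg is.

**Corollary 4.5.** Under Assumption 4.1, $\|w_{t+1}-w_t\|\le CKD/t$ for $1\le t<T$. For positive integers with $2\tau+2n\le T$, projecting $n$ rounds ahead by linear extrapolation satisfies
$$\frac1\tau\sum_{t=\tau}^{2\tau-1}\big\|w_{t+2n}-(2w_{t+n}-w_t)\big\|^2\le C\Big(\frac{Kn}{\tau}\Big)^3D^2 .$$

## 5 Comparisons

We now compare Theorem 4.2 with more restricted forms of matching. The proofs are in Appendix C.

### 5.1 Restricting the Auxiliary Learning Rate

Algorithm 2 produces examples of large norm, and its learning rate exceeds the inverse smoothness of the auxiliary loss. With many local steps, such a learning rate is necessary.

**Proposition 5.1.** For $K\ge32$ and $T\ge2$, there is a two-client instance satisfying Assumption 4.1 with the following property. Gradient descent on any convex $\tilde L$-smooth auxiliary loss with $\beta\le1/\tilde L$ has matching error at least $1/9$, for every $R$.

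With one local step, ordinary examples and the original learning rate already give a dimension-free size.

**Theorem 5.2.** Let $K=1$ and $\eta\le1/L$. Suppose that each client loss is a weighted average of convex $L$-smooth terms $\ell_j(\langle x_j,w\rangle)$. For $T\ge2$ and $0<\varepsilon<1$, there are an orthogonal projection $P$ and a probability vector $\pi$ with $O(\varepsilon^{-2}\log^2T)$ nonzero entries such that gradient descent on $\sum_j\pi_j\ell_j(\langle Px_j,w\rangle)$, with $\beta=\eta$ and $R=1$, has matching error at most $\varepsilon$.

### 5.2 Dataset Distillation and Real Subsets

**Proposition 5.3.** For every $d$ and $0<\varepsilon<1$, there is a logistic dataset in $\mathbb R^d$ for which each of the following tasks needs at least $(1-\varepsilon^2)d$ examples to reach error $\varepsilon$:

1. matching the trajectories from all initializations with one synthetic dataset;
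2. matching one particular trajectory with a weighted subset of the real data.

The saving in Theorem 4.2 thus requires both that the examples be synthetic and that they serve a given trajectory.

## 6 Conclusion

We determined, up to absolute constants, how many synthetic examples reproduce a convex federated trajectory. The size is linear in the number of local steps, grows as $(\log T/\varepsilon)^{2/3}$, and does not depend on the dimension. This establishes the distinction between trajectory matching and dataset distillation on which FedPTR relies.

The result concerns the best auxiliary dataset, and does not show that gradient-based MTT finds it. It does not cover nonconvex networks, random participation, or the feedback from FedPTR's regularizer into the trajectory. The sharp rate for $m$ below $K\log(T/m)$ and the best exponent in Theorem 5.2 remain open.

## A Proof of Theorem 4.2: Upper Bound

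Throughout the appendices we absorb $\eta$ into the losses, so that they are $1$-smooth and the learning rate is $1$. Every convex $1$-smooth $f$ satisfies
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\tfrac12\|\nabla f(y)-\nabla f(x)\|^2.\tag{1}$$

Let $\Pi$ be the projection onto the ball of radius $D$ about $w_0$. Put $\Psi=\Pi\circ\Phi$, $A=I-\Psi$ and $\kappa=K+1$. Then $w_{t+1}=\Psi w_t$ for $t<T$, and we use this equation to define $w_t$ for $t>T$. By Brouwer's theorem, $\Psi$ has a fixed point $w^*$ with $\|w^*-w_0\|\le D$. Define
$$M(x,y)=\langle Ax-Ay,x-y\rangle,$$
$$Q(x,y)=\|x-y\|^2-\|\Psi x-\Psi y\|^2=2M(x,y)-\|Ax-Ay\|^2 .$$

**Lemma A.1.** Both $M$ and $Q$ are nonnegative, and for all points,
$$\langle Ax-Az,y-z\rangle\le2\kappa\,[Q(x,z)+Q(y,z)],\tag{2}$$
$$\langle Ax-Ax',y-y'\rangle\le2\kappa\,[Q(x,y')+Q(x',y)+2Q(y,y')].\tag{3}$$

*Proof.* Start a round at $x$, and let $g_{ik}(x)$ for $0\le k<K$ be the successive gradients of client $i$. The projection is a further gradient step, on half the squared distance to the ball, which is convex and $1$-smooth. Put $g_{iK}(x)=\Phi x-\Psi x$ for every $i$. For arrays $G=(g_{ik})$, define
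$$\|G\|^2=\sum_{i,k}p_i\|g_{ik}\|^2,\qquad \Sigma G=\sum_{i,k}p_ig_{ik},\qquad B(G,G')=\sum_ip_i\sum_{j<k}\langle g_{ik},g'_{ij}\rangle .$$
Then $Ax=\Sigma G(x)$. The Cauchy–Schwarz and Jensen inequalities give
$$\|\Sigma G\|^2\le\kappa\|G\|^2,\qquad |B(G,G')|\le\kappa\|G\|\|G'\|,\qquad B(G,G)\ge\tfrac12\|\Sigma G\|^2-\tfrac12\|G\|^2 .$$

Take a cycle of starting points $x^1,\dots,x^n,x^{n+1}=x^1$, and write $G^a=G(x^a)$. For each local step, and for the projection step, sum (1) around the cycle of points at which that step is taken. The function values cancel. Add the results, with weight $p_i$ for client $i$ and weight $1$ for the projection, to get
$$\sum_a\langle Ax^a,x^{a+1}-x^a\rangle\le\sum_aB(G^a,G^{a+1}-G^a)-\frac12\sum_a\|G^{a+1}-G^a\|^2.\tag{4}$$

For the cycle $(x,y)$, this gives $2M(x,y)\ge\|Ax-Ay\|^2+\|G(x)-G(y)\|^2$. Hence $Q(x,y)\ge\|G(x)-G(y)\|^2$. It follows that $\|Ax-Ay\|^2\le\kappa Q(x,y)$ and $0\le M\le\kappa Q$.

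For the cycle $(x,y,z)$, put $X=G(x)-G(z)$ and $Y=G(y)-G(z)$. The left side of (4) is $\langle Ax-Az,y-z\rangle-M(x,z)-M(y,z)$. The right side is
$$B(X,Y)-B(X,X)-B(Y,Y)-\tfrac12\big(\|X\|^2+\|Y\|^2+\|X-Y\|^2\big)\le\kappa\|X\|\|Y\|.$$
This is at most $\frac\kappa2[Q(x,z)+Q(y,z)]$, which proves (2). Finally, the left side of (3) equals
$$\langle Ax-Ay',y-y'\rangle+\langle Ax'-Ay,y'-y\rangle-M(y,y'),$$
so (3) follows from (2). ∎

Put $u_t=\|w_{t+1}-w_t\|$ and $\Delta_n(t)=w_{t+2n}-2w_{t+n}+w_t$. Since $Q\ge0$, the sequence $u_t$ is nonincreasing.

**Lemma A.2.** For all positive integers $n$ and $\tau$,
$$\sum_{t\ge\tau}\|\Delta_n(t)\|^2\le64\kappa n^3u_\tau^2.\tag{5}$$
Moreover,
$$\sum_{\tau=1,2,4,\dots}\tau^2u_\tau^2\le C\kappa^2D^2.\tag{6}$$

*Proof.* We have
$$\|\Delta_n(t)\|^2=\sum_{r=0}^{n-1}\big\langle Aw_{t+r}-Aw_{t+n+r},\ (w_{t+2n}-w_{t+n})+(w_t-w_{t+n})\big\rangle .$$
By (3), this is at most $2\kappa$ times a sum of $8n$ terms $Q(w_{t+a},w_{t+b})$, where the offsets $0\le a,b\le2n$ do not depend on $t$. Summed over $t\ge\tau$, each term telescopes to at most $\|w_{\tau+a}-w_{\tau+b}\|^2\le4n^2u_\tau^2$. This proves (5).

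Let $Q_s=Q(w_s,w^*)$, so that $\sum_sQ_s\le D^2$. By (2) with $z=w^*$,
$$\|w_{s+1}-w_t\|^2-\|w_s-w_t\|^2=2\langle Aw_s,w_t-w^*\rangle-Q_s\le4\kappa(Q_s+Q_t).$$
Put $r_\tau^2=\sum_{\tau\le s<4\tau}Q_s$. For $n\le\tau$, summing over $t\le s<t+n$ and then over $t$ gives
$$\sum_{t=\tau}^{2\tau-1}\|w_{t+n}-w_t\|^2\le8\kappa n\,r_\tau^2.\tag{7}$$

When $n$ is a power of two,
$$w_{t+1}-w_t=\frac{w_{t+n}-w_t}{n}-\sum_{\nu=1,2,4,\dots,n/2}\frac{\Delta_\nu(t)}{2\nu}.$$
Take root mean squares over $\tau\le t<2\tau$. By (5), (7) and monotonicity of $u_t$,
$$u_{2\tau}\le\sqrt{\frac{8\kappa}{n\tau}}\;r_\tau+10\sqrt{\frac{\kappa n}{\tau}}\;u_\tau .$$
For $\tau\ge1600\kappa$, choose the power of two with $\tau/(3200\kappa)<n\le\tau/(1600\kappa)$. Then $x_\tau=\tau u_\tau$ satisfies $x_{2\tau}\le320\kappa r_\tau+x_\tau/2$, and hence
$$x_{2\tau}^2\le C\kappa^2r_\tau^2+x_\tau^2/2.$$
Over dyadic $\tau$ we have $\sum r_\tau^2\le2D^2$. Since $u_\tau\le u_0\le D$, the dyadic $\tau<3200\kappa$ contribute at most $C\kappa^2D^2$ to (6). Summing the recursion proves (6). ∎

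By monotonicity, (6) gives $u_t\le C\kappa D/t$ for every $t\ge1$. Together with (5), this proves Corollary 4.5.

**Lemma A.3.** For each dyadic $\tau$ and each $\theta>0$, some polygon with at most $C\big(1+(\kappa\tau^2u_\tau^2/\theta^2)^{1/3}\big)$ pieces is within $3\theta$ of $w_t$ at all integers $t\in[2\tau,4\tau]$.

*Proof.* We may assume $u_\tau>0$. Let $n_*=(\tau\theta^2/(\kappa u_\tau^2))^{1/3}$. Run Algorithm 1 with $n_0$ the largest power of two not exceeding $\min\{\tau,\max\{1,n_*\}\}$.

We have $P_1(t)=w_t$, and hats at one scale have disjoint interiors. So the discarded hats cause error at most $\theta\sum_{n<n_0}\sqrt{n/n_0}\le3\theta$, where $n$ ranges over powers of two.

The hat on $[t,t+2n]$ has peak $-\Delta_n(t)/2$. Each $t\ge\tau$ is the left endpoint of such a hat with probability at most $1/(2n)$. By (5), the squared peak norms at scale $n$ have expected sum at most $8\kappa n^2u_\tau^2$. If $n_0=1$ there are no hats. Otherwise $n_0\le n_*$, and the expected number retained is at most
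$$\sum_{n<n_0}\frac{8\kappa n^2u_\tau^2}{\theta^2n/n_0}\le\frac{8\kappa n_0^2u_\tau^2}{\theta^2}\le\frac{8\tau}{n_*}.$$
Each retained hat adds at most three breakpoints, and $P_{n_0}$ has at most $3+6\tau/n_*$ pieces. Some choice of $o$ therefore gives the claim. ∎

**Lemma A.4.** Let $p$ be a polygon with $k$ pieces in $\mathbb R^d$, where $d\ge2k+2$ and $p(0)=w_0$. Suppose that its speed is at most $V$ and its norm is at most $W$. If $R\ge20$ is even and $R\ge Ck^2V(W+\theta)/\theta^2$, then for all sufficiently small $\beta$, Algorithm 2 gives $\max_{t\le T}\|y_{Rt}-p(t)\|\le2\theta$.

*Proof.* Let $\mathcal X$ be the list of vectors before the final scaling. One gradient step adds
$$\sum_{x\in\mathcal X}\sigma\big(-(3k+1)\langle x,y\rangle/\beta\big)\,x,$$
where $\sigma$ is the sigmoid. We analyze the limiting rule, which adds $\sum_x\chi(\langle x,y\rangle)x$, and show that no inner product vanishes after step $0$. The initial point does not depend on $\beta$, so induction then shows that each of the finitely many iterates converges to its limit as $\beta\to0$.

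Write $y=y'+\alpha s+Z\zeta e_0$, where $s=\sum_{i\ge1}s_ie_i$ and $y'$ is orthogonal to $e_0,\dots,e_k$. An example $(v,a,b)$ *fires* when its margin
$$\langle x,y\rangle/\alpha^2=\langle a,s\rangle+b\zeta+\langle v,y'\rangle/\alpha^2$$
is negative. Firing adds $v$ to $y'$, $a$ to $s$, and $\rho b$ to $\zeta$. By the definition of $\mathsf I$, step $0$ produces $s=e_1$ and $\zeta=1$.

Put $\nu_i=1/(2\gamma_i)$, an integer. We claim that the remaining steps follow this schedule until step $RT$.

- $\mathsf H$ always fires and $\mathsf I$ never fires.
- Phase $i$ starts at step $Rt_{i-1}+i$ with $s_i=1$ and lasts $2\nu_i+1$ steps. During it, $\mathsf A_i$ and $\mathsf B_i$ fire alternately. At local step $2j$ we have $s_i=1+j\gamma_i$, and at local step $2j+1$ we have $s_i=-1+j\gamma_i$.
- For $i<k$, the last step of the phase has $s_i=3/2$, and $\mathsf C_i$ fires along with $\mathsf A_i$. This produces $s_i=-2$ and $s_{i+1}=1$.
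- At the next step, $\mathsf B_i$ fires once more and leaves $s_i=\gamma_i$ permanently. Nothing else fires.

Assume that the schedule has held so far. Then $\zeta$ is nondecreasing, and equals $\zeta_i$ in phase $i$ after its first step. Also $1\le\zeta\le1+3k\rho\le1.1$ and $\|s\|\le2\sqrt k$, so $\|y-y'\|\le2Z=\theta/2$.

The difference $y'_n-p(n/R)$ has three sources: at most $2k$ increments at step $0$, two surplus increments per phase, and a delay of at most $k$ steps. Each increment has norm at most $V/R$. So $\|y_n'-p(n/R)\|\le5kV/R\le\theta/2$, and the choice of $R$ gives $|\langle v_i,y'\rangle|/\alpha^2\le1/4$. We now check the next step, using $\gamma_i\le1/20$.

*Examples $\mathsf A_i$ and $\mathsf B_i$.* Their margins are $-2s_i+q$ and $(2+\gamma_i)s_i+q$ for some $q\in[0.25,0.8]$. Only the first is negative when $s_i\ge1$, and only the second when $s_i\le-1/2$. Both are positive when $s_i\in\{0,\gamma_i\}$.

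*Example $\mathsf C_i$.* Its margin is $-\frac32s_i+s_{i+1}+b_i\zeta$. Up to and including the first step of phase $i$, this is at least $-1.5+2.2/1.1>0$. At later steps of the phase other than the last, $s_i\le3/2-\gamma_i$, so it is at least $\gamma_i/2$. At the last step it equals $-\gamma_i$. Afterwards it is at least $-\frac32\gamma_i-2+\frac94-\gamma_i>0$.

*Examples $\mathsf H$ and $\mathsf I$.* The margin of $\mathsf H$ is $-\zeta/2<0$. The vector $\mathsf I$ is orthogonal to $y'$ and satisfies $\|\mathsf I-2Ze_0\|\le20k\alpha=Z/5$. Hence $\langle\mathsf I,y\rangle\ge2Z^2-\frac25Z^2>0$.

This proves the schedule. The limiting iterates satisfy $\|y_n-p(n/R)\|\le\theta$, and the lemma follows. ∎

*Proof of the upper bound.* Let $k=\lfloor(m-1)/3\rfloor$, and let $t_*$ be the power of two in $(k/8,k/4]$. Interpolate the rounds before $t_*$ exactly. The remaining rounds are covered by $J\le C\log(T/m)$ dyadic intervals $[2\tau,4\tau)$. Apply Lemma A.3 on each, and join consecutive polygons by segments of unit duration. By Hölder's inequality and (6), the total number of pieces is at most
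$$t_*+CJ+C\Big(\frac{\kappa}{\theta^2}\Big)^{1/3}\sum_\tau(\tau u_\tau)^{2/3}\le\frac k4+CJ+C\kappa\Big(\frac{JD}{\theta}\Big)^{2/3}.$$
This is at most $k$ if $C_0$ is large and $\theta=C'D(\kappa/m)^{3/2}\log(T/m)$ with $C'$ large. Since $d\ge m\ge2k+2$, Lemma A.4 gives at most $m$ examples with matching error at most $5\theta/D$. The bound on $R$ follows from $V\le2D+6\theta$ and $W\le\|w_0\|+D+3\theta$. ∎

## B Proof of Theorem 4.2: Lower Bound

**Lemma B.1.** Let $e_1,\dots,e_n$ be orthonormal, and suppose that $\|\xi_l\|\le b$ and $\langle\xi_l,e_l\rangle\ge a>0$. If each $\xi_l$ is within $a/2$ of a subspace $V$, then $\dim V\ge na^2/(4b^2)$.

*Proof.* Let $P_V$ be the orthogonal projection. Then $a/2\le\langle P_V\xi_l,e_l\rangle\le b\|P_Ve_l\|$, while $\sum_l\|P_Ve_l\|^2\le\dim V$. ∎

We apply this lemma to coordinate projections of first or second differences of the trajectory. If all checkpoints are within $\epsilon$ of an $m$-dimensional affine subspace, these vectors are within $4\epsilon$ of a linear subspace of dimension at most $m$.

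**Lemma B.2.** Let $S_1,\dots,S_K$ be symmetric matrices, and put $x_t=(S_K\cdots S_1)^tx_0$ and $X_k=\{S_{k-1}\cdots S_1x_t:t<T\}$. Suppose that
$$\langle(I-S_k)\Delta,S_k\Delta\rangle\ge0\quad\text{for all }k\text{ and all }\Delta\in X_k-X_k.\tag{8}$$
Then $(x_t,0)_{t\le T}$ is a FedAvg trajectory for two convex $1$-smooth clients with $K$ local steps.

*Proof.* Taylor et al. (2017) show that finitely many prescribed values and gradients extend to a convex $1$-smooth function if and only if they satisfy (1) pairwise.

Let $s_k=\Lambda(1-2^{1-k})$. At each point $(x,s_k)$ with $x\in X_k$, prescribe the value and gradient of
$$\tfrac12\langle x,(I-S_k)x\rangle+\tfrac14(s-\Lambda)^2 .$$
For two points with the same $k$, the slack in (1) is half the quantity in (8). For $k\ne k'$, it is $(s_k-s_{k'})^2/8$ plus a term independent of $\Lambda$. So an interpolant $f_1$ exists for large $\Lambda$. Its gradient step sends $(x,s_k)$ to $(S_kx,s_{k+1})$.

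Take $f_2(x,s)=f_1(x,-s)$ and equal weights. The clients produce the same $x$ and opposite values of $s$, so averaging restores $s=0$. ∎

Condition (8) is automatic when $0\preceq S_k\preceq I$. Below, complex spaces are regarded as real spaces.

**Lemma B.3.** Let $n\ge4$, $0\le\omega\le2\pi$ and $0\le r\le e^{-4\omega/n}$. There are $n$ symmetric maps $0\preceq S\preceq I$ on $\mathbb C^2$ whose product sends $(z,0)$ to $(re^{\mathrm i\omega}z,0)$.

*Proof.* Put $\varphi=2\pi/n$ and $u_k=(\sqrt{1-p},\sqrt p\,e^{-\mathrm ik\varphi})$, so that $u_n=u_0$. Projection onto $\mathbb Cu_k$ sends $u_{k-1}$ to $\lambda u_k$, where $\lambda=1-p+pe^{\mathrm i\varphi}$. Choose $p\in[0,1]$ so that $\arg\lambda=\omega/n$. Since $\lambda$ lies on the chord from $1$ to $e^{\mathrm i\varphi}$, concavity of $\log\cos$ gives
$$|\lambda|^n=\Big(\frac{\cos(\pi/n)}{\cos(\pi/n-\omega/n)}\Big)^n\ge e^{-\omega\tan(\pi/n)}\ge e^{-4\omega/n}.$$
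Multiply the last projection by $r/|\lambda|^n$, and change basis unitarily so that $u_0=(1,0)$. ∎

*Proof of the lower bound.* Put $J=\lfloor\frac14\log_2(T/m)\rfloor$. We give two instances. Each has $J$ time scales and $N\ge4$ modes per scale, where
$$C_1m<JN\le2C_1m\tag{9}$$
and $C_1$ is a large absolute constant. If $C_0$ is large, then $J\ge1$, $m\ge KJ$ and $N4^J\le T$. When $K\ge2$, we can also take $N$ to be a multiple of $K-1$.

**The case $K\ge32$.** Write $N=q(K-1)$ and $a=q^{-3/2}/5$. Let $\mathbf 1\in\mathbb C^N$ be the unit vector with equal positive entries. For each $h\in\{1,2,4,\dots,2^{J-1}\}$, define
$$U=\operatorname{diag}\big(e^{2\pi\mathrm il/(Nhq)}\big)_{l=0}^{N-1},\qquad\gamma=\frac{26}{Nh},\qquad x_t^{(h)}=e^{-2\gamma t}\big(U^t\mathbf 1,\ aU^{qt}\mathbf 1\big).$$
The second block rotates $q$ times faster than the first but decays at the same rate. The contraction of the first block will pay for this.

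The rotation angles of $U$ are below $2\pi/(hq)$, and $8\pi<26$. Double the coordinates and apply Lemma B.3 to each mode. This gives maps $0\preceq S_2,\dots,S_K\preceq I$ whose product acts on the original coordinates as $(e^{-\gamma}U,\ e^{-q\gamma}U^q)$. Let $S_1$ multiply the two blocks by $e^{-\gamma}$ and $e^{(q-2)\gamma}$. Then $S_K\cdots S_1$ sends $x_t^{(h)}$ to $x_{t+1}^{(h)}$.

We must check (8) for $S_1$. For unitary $W$ and $0\le\lambda\le1$,
$$\|\mathbf 1-\lambda W\mathbf 1\|^2=(1-\lambda)^2+\lambda\|\mathbf 1-W\mathbf 1\|^2,\qquad\|\mathbf 1-W^q\mathbf 1\|\le q\|\mathbf 1-W\mathbf 1\|.$$
So every difference $\Delta=(\Delta',\Delta'')$ of two orbit points satisfies $\|\Delta''\|\le aq\|\Delta'\|$. Since $q\gamma\le1$,
$$\langle(I-S_1)\Delta,S_1\Delta\rangle\ge\frac\gamma5\|\Delta'\|^2-5q\gamma\|\Delta''\|^2\ge0 .$$
Condition (8) is preserved by direct sums. By Lemma B.2, $w_t=(\bigoplus_hx_t^{(h)},0)$ is a two-client FedAvg trajectory in dimension $8JN+1$. It has $D\le2\|w_0\|\le3\sqrt J$.

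For each $h$ and each $t=ih$ with $N\le i<2N$, let $\xi_{h,i}$ be the projection of $w_{t+h}-w_t$ onto the second blocks of all scales. Let $e_{h,i}$ be the vector $U^{q(t+h)}\mathbf 1$ in the second block of scale $h$. These are $JN$ orthonormal Fourier vectors, and
$$\langle\xi_{h,i},e_{h,i}\rangle=ae^{-2\gamma(t+h)}\ge ae^{-104}.$$
A scale $h'\le h$ contributes at most $2ae^{-52h/h'}$ to $\|\xi_{h,i}\|$. A scale $h'>h$ contributes at most $(2+2\pi)ah/h'$. Hence $\|\xi_{h,i}\|\le10a$.

By (9) and Lemma B.1, every $m$-dimensional affine subspace misses some checkpoint by at least $ca$. The relative error is therefore at least
$$c\,q^{-3/2}J^{-1/2}\ge c\,J(K/m)^{3/2}.$$

**Logistic clients, for every $K$.** The map $\psi\mapsto\psi+\sigma(-\psi)$ is an increasing bijection of $\mathbb R$. Let $(\psi_n)_{n\in\mathbb Z}$ be its orbit with $\psi_0=0$. The increments $\delta_n=\sigma(-\psi_n)$ are decreasing and lie in $(0,1)$. They satisfy $\delta_0=1/2$ and $\delta_{-1}\ge\sigma(1/2)>0.6$.

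For $n\ge0$, we have $1/\delta_{n+1}=1+e^{\psi_n+\delta_n}\ge1/\delta_n+1-\delta_n\ge1/\delta_n+1/2$. Together with $\sigma'\le\sigma$, this gives
$$\delta_n\le2/n,\qquad\delta_n-\delta_{n+1}\le\delta_n^2\le4/n^2\qquad(n\ge1).\tag{10}$$

Use coordinates $(j,i)$ with $J\le j<2J$ and $N\le i<2N$, and put $H_j=K2^j$. Give both clients the $1$-smooth loss
$$f(w)=\sum_{j,i}H_j^{-2}\log\big(1+e^{-H_jw_{j,i}}\big).$$
Start coordinate $(j,i)$ at $\psi_{-iH_j}/H_j$. After $t$ rounds it equals $\psi_{Kt-iH_j}/H_j$.

Let $\xi_{j,i}=2w_t-w_{t+2^j}-w_{t-2^j}$ at $t=i2^j$. Write $H=H_j$, $H'=H_{j'}$ and $n=iH-i'H'$. The entry $(j',i')$ of $\xi_{j,i}$ is
$$\frac1{H'}\sum_{r=0}^{H-1}(\delta_{n+r-H}-\delta_{n+r})\ge0 .$$
The entry $(j,i)$ is at least $0.1$. Because $(\delta_n)$ has total variation at most $1$, the entries at scale $j'$ sum to at most $(H/H')\max\{1,H/H'\}$. The scales $j'\ge j-1$ thus contribute at most $6$.

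For $j'\le j-2$, we have $n-H\ge NH/4$. By (10), each such entry is at most $64/(N^2H')$, so together they contribute at most $16$. Hence $\|\xi_{j,i}\|\le22$. By (9) and Lemma B.1, every $m$-dimensional affine subspace misses some checkpoint by at least $1/80$.

Each coordinate moves by at most $2N+\psi_{KT}/(K2^J)$. By (10), $\psi_{KT}\le3+2\log(KT)$. Also $\log T\le C(J+N)$, by (9) and the definition of $J$. So each coordinate moves by at most $CN$, and $D\le CN^{3/2}\sqrt J$. The relative error is at least $cJ/m^{3/2}$. This settles $K<32$ and proves the claim about logistic clients in Remark 4.3.

Finally, the auxiliary iterates lie in $w_0+\operatorname{span}S$, which has dimension at most $m$. ∎

## C Proofs for Section 5

*Proof of Proposition 5.1.* For $K\ge32$ we have $2/3\le e^{-4\pi/K}$. Lemmas B.2 and B.3 realize $w_t=(-2/3)^tw_0$ with $\|w_0\|=1$ and $D=5/3$.

Gradient descent on a convex $\tilde L$-smooth $F$ with $\beta\le1/\tilde L$ never increases $F$, and satisfies
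$$\|y_{n+1}-z\|^2\le\|y_n-z\|^2+2\beta\,(F(z)-F(y_{n+1})).$$
Taking $z=y_{2R}$ gives $\|y_R-y_{2R}\|\le\|y_0-y_{2R}\|$. If the absolute error is $\epsilon$, then $10/9-2\epsilon\le5/9+\epsilon$. Thus $\epsilon\ge D/9$. ∎

*Proof of Theorem 5.2.* Let $F$ be the global loss, and write $F_t=F(w_t)$, $g_t=\nabla F(w_t)$ and $E_t=\|g_t\|^2$. By (1),
$$E_{t+1}\le F_t-F_{t+1}\le E_t.$$
Let $N$ be a power of two. Take $[0,1]$ as one block, divide each dyadic interval $[\tau,2\tau]$ into blocks of length $\max\{1,\tau/N\}$, and truncate at $T$. This gives $k=O(N\log T)$ blocks.

On a block $[s,s']$ of length $h$, let $p_t$ and $\bar F_t$ interpolate the endpoint models and losses linearly. Define
$$l(y)=\frac1h\sum_{t=s}^{s'-1}\big[F_t+\langle g_t,y-w_t\rangle\big],\qquad\bar g=\nabla l,\qquad\Gamma_t=\bar F_t-l(p_t).$$
Then $p_{t+1}=p_t-\bar g$ within the block. The gap $\Gamma_t$ is affine in $t$ and nonnegative at both endpoints. Since $\sum_t\langle g_t,w_s+w_{s'}-2w_t\rangle=-\sum_tE_t$, we get
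$$\Gamma_s+\Gamma_{s'}=\frac1h\sum_{t=s}^{s'-1}\big[(F_s-F_t)-(F_t-F_{s'})+E_t\big]\le\frac{h+1}2(E_s-E_{s'}).$$
Assign each $t<T$ to the block with $s\le t<s'$. Blocks of length one have $\Gamma_s=0$, so (6) gives
$$\sum_{t<T}\Gamma_t\le N^{-2}\sum_{\tau=1,2,4,\dots}\tau^2u_\tau^2\le CD^2/N^2.\tag{11}$$

Let $V$ be the span of the $k+1$ endpoint models, and let $P$ project onto $V$. Consider the losses at these endpoints, together with the restriction of each block's $l$ to $V$. These are $O(k^2)$ numbers, and with the points $w_t$ held fixed, each is linear in the example weights. By Carathéodory's theorem, some probability vector $\pi$ with $O(k^2)$ nonzero entries preserves all of them.

Put $\tilde F(y)=\sum_j\pi_j\ell_j(\langle Px_j,y\rangle)$. Apply (1) to the reweighted, unprojected loss at each $w_t$ in a block. Average the results, and apply Jensen's inequality and the projection $P$ to the gradient term. Since $\bar g\in V$,
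$$\tilde F(y)\ge l(y)+\tfrac12\|\nabla\tilde F(y)-\bar g\|^2\qquad(y\in V).$$
Convexity gives $\tilde F(p_t)\le\bar F_t$ and $\langle\nabla\tilde F(y),y-p_t\rangle\ge\tilde F(y)-\tilde F(p_t)$. Therefore
$$\langle\nabla\tilde F(y)-\bar g,\ y-p_t\rangle\ge\tfrac12\|\nabla\tilde F(y)-\bar g\|^2-\Gamma_t .$$
The auxiliary iterates stay in $V$, so expanding the square gives $\|y_{t+1}-p_{t+1}\|^2\le\|y_t-p_t\|^2+2\Gamma_t$. The same argument for $F$ on $\mathbb R^d$ gives this inequality for $w_t$. By (11), both sequences stay within $CD/N$ of $p_t$. Taking $N=\Theta(1/\varepsilon)$ completes the proof. ∎

*Proof of Proposition 5.3.* Take the dataset $\{\pm e_1,\dots,\pm e_d\}$.

The trajectory started at $e_i$ moves only along $e_i$. Matching it requires $e_i$ to be within $\varepsilon$ of $V=\operatorname{span}S$. If this holds for every $i$, then $|S|\ge\sum_i\|P_Ve_i\|^2\ge(1-\varepsilon^2)d$.

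The trajectory started at $(1,\dots,1)$ moves equally in all coordinates. A subset of $m<d$ examples changes at most $m$ coordinates, so its matching error is at least $\sqrt{1-m/d}$. ∎
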